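# Rate Regions of Multilevel Flash Memories with Different Binary Labelings: A Short Proof

Claude

*Autonomous unpublished manuscript*

### Abstract

In this work, we give a short proof of the theorem of Huang, Siegel, and Yaakobi that compares binary labelings and decoding schemes for flash memories with independently encoded pages. As in their work, the inputs are uniform and the noise follows one of their Program/Erase (P/E) cycling models. Instead of evaluating the rates, we compare the uncertainty of the pages one output at a time. For multi-level cell (MLC) flash memory, one table of posterior odds handles both the early and the late stage models. For three-level cell (TLC) flash memory at the early stage, it is enough to record which pages change between adjacent levels. The second argument applies to any number $k\geqslant2$ of pages, provided that the pairs of levels that can be confused are exactly the adjacent ones.

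## I. Introduction

A cell of a NAND flash memory stores $k$ bits in one of $2^k$ voltage levels, with $k=2$ for MLC and $k=3$ for TLC. The bits belong to different pages, and each page has its own encoder. The achievable rates therefore depend on how the levels are labeled and on how the pages are decoded.

Similar questions are classical in coded modulation, where the bits of a label are decoded either in stages [8] or independently [2], [9]. Alvarado *et al.* [1] showed that, on the Gaussian channel at high signal-to-noise ratio, the loss of independent decoding is governed by the number of bits in which neighboring labels differ. For flash memories, Cassuto *et al.* [3] corrected asymmetric errors of limited magnitude by coding only a residue of each level.

Huang, Siegel, and Yaakobi [6], [7] treated the pages as users of a multiple access channel. They studied Treating Interference as Noise (TIN), Successive Cancelation (SC), and Default Setting (DS) decoding. Their main result is a comparison of the uniform rate regions in their P/E cycling models [7, Theorems 5, 7, and 20]. Gray labeling has a strictly larger TIN region than Natural Order (NO) labeling, but a strictly smaller SC region. For MLC, Gray labeling also maximizes the TIN sum rate, and TIN decoding strictly improves on DS decoding.

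The only earlier proof that we know is theirs. (Theorem numbers and comments on their proofs refer to the arXiv version of [7].) For MLC, it derives thirteen closed-form rate expressions and compares them by partial derivatives and a concavity inequality, separately for the two stages. For TLC, it expands and regroups entropies with up to nine arguments.

Our goal is to prove the whole comparison, with all its strict inequalities, without these calculations. The idea is to condition on the output. An output is compatible with at most three levels, so the uncertainties of the pages can be compared by inspection. We use no lemma of [7], only textbook facts about entropy and multiple access channels [4], [5]. We also prove their criterion for equality of the TIN and SC sum rates [7, Theorems 1 and 15] and their description of the TLC corner points [7, Theorem 19].

Sections II and III set up the model and the decoding schemes. Section IV proves the comparison for MLC, and Section V proves it for TLC. Section VI is a summary.

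We write $[i:j]=\{i,\ldots,j\}$, and $\subset$ always denotes strict inclusion. For $S\subseteq[1:k]$, we put $X_S=(X_i)_{i\in S}$, $R(S)=\sum_{i\in S}R_i$, and $S^c=[1:k]\setminus S$. Entropies are measured in bits.

## II. System Model for Multilevel Flash Memories

The pages $X_1,\ldots,X_k$ are independent uniform bits. A *labeling* is a bijection between $\{0,1\}^k$ and the levels $[0:2^k-1]$, written as the list of labels in increasing order of level. Thus the stored level $V$ is uniform, and each page is a function of $V$.

The reader sees an output $Y$ from a finite alphabet, drawn according to a transition matrix $p(y|v)$. Outputs of probability zero are discarded. We call $y$ *compatible* with $v$ if $p(y|v)>0$. Since $V$ is uniform, its distribution given $Y=y$ is proportional to column $y$ of the matrix.

## III. Decoding Schemes

The uniform rate regions of **TIN** and **SC** decoding consist of the nonnegative vectors $(R_1,\ldots,R_k)$ that satisfy

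$$\mathscr R^{TIN}:\quad R_i\leqslant I(X_i;Y)=1-H(X_i|Y)\quad\text{for all } i,\tag{1}$$

$$\mathscr R^{SC}:\quad R(S)\leqslant I(X_S;Y|X_{S^c})=|S|-H(X_S|Y,X_{S^c})\quad\text{for all } S.\tag{2}$$

Each decoding order gives a *corner point* of $\mathscr R^{SC}$, with $R_i=1-H(X_i|Y,X_T)$, where $T$ is the set of pages decoded before page $i$ [5, Ch. 4]. By the chain rule, its coordinates add up to $I(V;Y)$. The maximum sum rates are therefore

$$r_s^{TIN}=\sum_{i=1}^k I(X_i;Y),\qquad r_s^{SC}=I(V;Y).$$

In particular, $r_s^{SC}$ does not depend on the labeling. When needed, a subscript indicates the labeling.

The criterion of [7, Theorems 1 and 15] is the equality case of the subadditivity of entropy. The reduction to conditional independence is also the one used in [7]; we carry it out for all $k$ at once. For a fixed output $y$, let $p_m$ be the probability of $y$ given that the label is the binary expansion of $m$.

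**Theorem 1.** *For any transition matrix and labeling, $r_s^{TIN}\leqslant r_s^{SC}$, with equality if and only if the pages are mutually independent given $Y$. In that case $\mathscr R^{SC}$ equals the box $\mathscr R^{TIN}$. For $k=2$, the condition is that $p_0p_3=p_1p_2$ for every output. For $k=3$, it is that, for every output,*

$$(p_0+p_1)(p_6+p_7)=(p_2+p_3)(p_4+p_5),$$

$$p_{2m+1}\sum_{l\in[0:3]\setminus\{m\}}p_{2l}=p_{2m}\sum_{l\in[0:3]\setminus\{m\}}p_{2l+1},\qquad m\in[0:3].$$

*Proof:* We have

$$r_s^{SC}-r_s^{TIN}=\sum_{i=1}^k H(X_i|Y)-H(X_1,\ldots,X_k|Y).\tag{3}$$

This is nonnegative, and it vanishes exactly when the pages are independent given $Y$. Then $H(X_S|Y,X_{S^c})=\sum_{i\in S}H(X_i|Y)$, so the constraint (2) is the sum of the constraints (1) over $i\in S$.

The equations spell out independence for a distribution proportional to $(p_m)$. Two bits are independent exactly when their $2\times2$ table has zero determinant. This gives the equation for $k=2$ and the first equation for $k=3$. For $k=3$, we also need $X_3$ to be independent of $(X_1,X_2)$. This reads $p_{2m+1}\sum_l p_{2l}=p_{2m}\sum_l p_{2l+1}$ for all $m$, and the terms with $l=m$ cancel. ∎

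**DS** decoding is defined for MLC with Gray labeling and outputs $s_0,s_1,s_2,s_3$. The first page is decoded from $Y_1$, obtained from $Y$ by merging $s_0$ with $s_1$ and $s_2$ with $s_3$. The second is decoded from $Y_2$, obtained by merging $s_1$ with $s_2$. The region $\mathscr R^{DS}$ is given by $0\leqslant R_i\leqslant I(X_i;Y_i)$ for $i=1,2$, and $r_s^{DS}=I(X_1;Y_1)+I(X_2;Y_2)$.

## IV. Performance of MLC Flash Memory with Different Labelings

**Definition 2.** *For MLC, the Gray, NO, and Even Odd (EO) labelings are $(11,10,00,01)$, $(11,10,01,00)$, and $(11,00,01,10)$, respectively.*

Both P/E cycling models of [7] have the form shown in Table I. Each row sums to one, the entries $a,a',b,b',c,c'$ are positive, and $\delta\geqslant0$. The early stage model is the case $\delta=0$, and the late stage model is the case $\delta>0$.

TABLE I. Transition matrix of the P/E cycling models for MLC

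| Level | $s_0$ | $s_1$ | $s_2$ | $s_3$ |
|---|---|---|---|---|
| 0 | $a$ | $a'$ | 0 | $\delta$ |
| 1 | 0 | $b$ | $b'$ | 0 |
| 2 | 0 | 0 | $c$ | $c'$ |
| 3 | 0 | 0 | 0 | 1 |

Define three bits by their values on the levels $0,1,2,3$:

$$L=(1,1,0,0),\qquad U=(1,0,0,1),\qquad Z=(1,0,1,0).$$

The pair of pages $(X_1,X_2)$ is $(L,U)$ under Gray labeling, $(L,Z)$ under NO labeling, and $(U,Z)$ under EO labeling. The key fact is that the parity bit $Z$ is the hardest of the three to read.

**Lemma 3.** *For the matrix in Table I, $I(Z;Y)<I(L;Y)$ and $I(Z;Y)<I(U;Y)$.*

*Proof:* Table II lists the odds of $1$ against $0$ for each bit, given each output. They are obtained by adding entries of one column of Table I.

TABLE II. Posterior odds of the three bits

| Output | $L$ | $U$ | $Z$ |
|---|---|---|---|
| $s_0$ | $a:0$ | $a:0$ | $a:0$ |
| $s_1$ | $(a'+b):0$ | $a':b$ | $a':b$ |
| $s_2$ | $b':c$ | $0:(b'+c)$ | $c:b'$ |
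| $s_3$ | $\delta:(c'+1)$ | $(\delta+1):c'$ | $(\delta+c'):1$ |

In each row the three pairs have the same sum, and the smaller number for $Z$ is at least the smaller number for $L$ and for $U$. In the last row this holds because $\min(\delta+c',1)\geqslant\max(\delta,c')$. The comparison is strict for $L$ at $s_1$ and for $U$ at $s_2$.

The entropy of a bit increases strictly with the smaller of its two probabilities. Averaging over the outputs, $H(Z|Y)$ exceeds both $H(L|Y)$ and $H(U|Y)$. All three bits are uniform, so the lemma follows. ∎

The next theorem is [7, Theorems 5 and 7].

**Theorem 4.** *For the matrix in Table I, at either stage,*

$$\mathscr R_{NO}^{TIN}\subset\mathscr R_G^{TIN},\qquad \mathscr R_G^{SC}\subset\mathscr R_{NO}^{SC},\qquad \mathscr R_G^{DS}\subset\mathscr R_G^{TIN}.$$

*The sum rate $r_{s(G)}^{TIN}$ is strictly larger than each of $r_{s(NO)}^{TIN}$, $r_{s(EO)}^{TIN}$, and $r_{s(G)}^{DS}$. The three labelings have the same SC sum rate.*

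*Proof:* Passing from Gray to NO labeling replaces $U$ by $Z$. Passing from Gray to EO labeling replaces $L$ by $Z$ and swaps the pages. Lemma 3 thus gives the first inclusion and both comparisons of TIN sum rates.

By the chain rule, the constraints (2) are

$$R_1\leqslant I(V;Y)-I(X_2;Y),\qquad R_2\leqslant I(V;Y)-I(X_1;Y),\qquad R_1+R_2\leqslant I(V;Y).$$

Replacing $X_2=U$ by $X_2=Z$ relaxes the first constraint and leaves the others unchanged. It adds the point $\big(I(V;Y)-I(Z;Y),\,0\big)$, so the second inclusion is strict. The SC sum rate is always $I(V;Y)$.

Finally, $Y_1$ and $Y_2$ are functions of $Y$. Hence $I(L;Y_1)\leqslant I(L;Y)$ and $I(U;Y)-I(U;Y_2)=I(U;Y|Y_2)$. The last quantity is positive, since the merged outputs $s_1$ and $s_2$ give different odds for $U$ in Table II. This proves both claims about DS decoding. ∎

**Remark 1** The companion statements [7, Lemmas 4 and 6, Remark 3] follow at once.

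1) If $\delta=0$, every output determines $L$ or $U$, so Theorem 1 gives $\mathscr R_G^{TIN}=\mathscr R_G^{SC}$. If $\delta>0$, column $s_3$ has exactly one zero. Then, as observed in [7], $p_0p_3\neq p_1p_2$, and so $r_s^{TIN}<r_s^{SC}$ for every labeling. For NO and EO labelings, Theorem 4 gives this strict inequality at both stages.

2) In any labeling, the pages are two different members of $\{L,U,Z\}$, each possibly complemented. By Lemma 3, the TIN sum rate is largest for exactly the 8 of the 24 labelings that use $L$ and $U$. □

## V. Extension to TLC Flash Memory

In the early stage P/E cycling model for TLC, each level $v<7$ is read as $s_v$ or $s_{v+1}$, both with positive probability, and level $7$ is read as $s_7$. The data retention model of [7] is its mirror image, with downward errors. We use only the following property, which both models have, and we allow any $k\geqslant2$.

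**Definition 5.** *A channel is an adjacent-level channel if every output is compatible with just one level or just two adjacent levels, and every two adjacent levels have a compatible output in common.*

For such a channel and $j\in[1:2^k-1]$, put

$$w_j=\sum_{y\text{ compatible with both }j-1\text{ and }j}P(Y=y)\,H(V|Y=y).$$

The weights $w_j$ are positive and do not depend on the labeling. We will not need their values. Let $D_j$ be the nonempty set of pages in which the labels of the levels $j-1$ and $j$ differ.

**Lemma 6.** *For an adjacent-level channel, any labeling, and disjoint sets of pages $S$ and $T$,*

$$H(X_S|Y,X_T)=\sum_{j:\ D_j\cap S\neq\emptyset,\ D_j\cap T=\emptyset}w_j.$$

*Proof:* Condition on $Y=y$. If $y$ is compatible with only one level, it contributes nothing. Suppose that it is compatible with $j-1$ and $j$. If $D_j$ meets $T$, then $X_T$ reveals $V$. If $D_j$ misses $S$, then $X_S$ is constant. In both cases the contribution is again zero. Otherwise $X_T$ is constant and $X_S$ determines $V$, so $H(X_S|Y=y,X_T)=H(V|Y=y)$. ∎

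**Definition 7.** *Let the level $v$ have binary digits $v_1,\ldots,v_k$, most significant first. Its NO label is the bitwise complement of $(v_1,\ldots,v_k)$. Its Gray label is the bitwise complement of $(v_1,v_1\oplus v_2,\ldots,v_{k-1}\oplus v_k)$.*

For $k=3$, these are the labelings of [7]: NO is $(111,110,101,100,011,010,001,000)$, and Gray is $(111,110,100,101,001,000,010,011)$.

Counting from $j-1$ to $j$ flips a final block of binary digits, say those in $[t_j:k]$. Hence

$$D_j=[t_j:k]\ \text{ for NO labeling},\qquad D_j=\{t_j\}\ \text{ for Gray labeling}.\tag{4}$$

Put $W_i=\sum_{j:\,t_j=i}w_j$. Each $W_i$ is positive, since $t_j=i$ for $j=2^{k-i}$. The case $k=3$ of the next theorem gives [7, Theorems 19 and 20].

**Theorem 8.** *For an adjacent-level channel with $k\geqslant2$ pages,*

$$\mathscr R_{NO}^{TIN}\subset\mathscr R_G^{TIN}=\mathscr R_G^{SC}\subset\mathscr R_{NO}^{SC}.$$

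*The corner point of $\mathscr R_{NO}^{SC}$ for a given decoding order is obtained from $(1,\ldots,1)$ by subtracting each $W_i$ from the rate of the first decoded page in $[i:k]$.*

*Proof:* Apply Lemma 6 with $S$ a single page and $T$ the set of pages decoded before it. It shows that $w_j$ is subtracted from the rate of the first decoded page in $D_j$, and from no other rate. With (4), this gives the corner points.

By Lemma 6 and (4), the constraints (1) and (2) become

$$\begin{aligned}
\mathscr R_{NO}^{TIN}&:\quad R_i\leqslant 1-(W_1+\cdots+W_i),\\
\mathscr R_{G}^{TIN}&:\quad R_i\leqslant 1-W_i,\\
\mathscr R_{G}^{SC}&:\quad R(S)\leqslant |S|-\sum_{i\in S}W_i,\\
\mathscr R_{NO}^{SC}&:\quad R(S)\leqslant |S|-\sum_{i:\,[i:k]\subseteq S}W_i.
\end{aligned}$$

Each system implies the next, and the middle two are equivalent. The first inclusion is strict because the two bounds on $R_2$ differ by $W_1>0$. The last is strict because decoding page $k$ first gives a corner point of $\mathscr R_{NO}^{SC}$ with $R_1=1>1-W_1$. ∎

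**Example 1** For TLC, the six decoding orders give the following four points, which is the statement of [7, Theorem 19]. The first point is also the corner of $\mathscr R_G^{TIN}$.

| Decoding order | Corner point of $\mathscr R_{NO}^{SC}$ |
|---|---|
| 123 | $(1-W_1,\ 1-W_2,\ 1-W_3)$ |
| 132 | $(1-W_1,\ 1,\ 1-W_2-W_3)$ |
| 213, 231 | $(1,\ 1-W_1-W_2,\ 1-W_3)$ |
| 312, 321 | $(1,\ 1,\ 1-W_1-W_2-W_3)$ |

At the last point only the parity of the level is coded, which is the principle behind the construction in [3].

**Remark 2** For an adjacent-level channel and any labeling, (3) and Lemma 6 give

$$r_s^{SC}-r_s^{TIN}=\sum_j\big(|D_j|-1\big)\,w_j.$$

This is an exact counterpart of the asymptotic formulas in [1, Theorems 1 and 5]. It contains [7, Lemmas 8 and 18]. It also shows that a labeling maximizes the TIN sum rate exactly when consecutive labels differ in one bit, that is, when it is a directed Hamiltonian path of the $k$-cube.

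For $k=3$, each such path is mapped by exactly one of the 48 symmetries of the cube to a path that starts with $000,100,110$. Continuing with $010$ forces $011$ and leaves two ways around the remaining face. Continuing with $111$ forces $101,001,011,010$. There are thus $48\cdot3=144$ optimal labelings, the number reported in [7, Remark 5]. The three types of path are well known; see [1, Example 6]. □

## VI. Conclusion

We reproved the comparison of labelings and decoding schemes in [7], for uniform inputs and for all parameter values of its P/E cycling models, by conditioning on the output. For MLC, the comparison of labelings reduces to the fact that no output predicts the parity bit better than it predicts either Gray bit. For adjacent-level channels, which include the TLC models of [7], it reduces to the fact that each step of Gray labeling changes just one of the pages changed by the same step of NO labeling.
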